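# Pairwise Learning Without the Previous Instance: A Gevrey Threshold for Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online gradient descent for pairwise learning attains the optimal excess risk even when each instance is paired only with its predecessor. This still leaves one raw instance in memory. We ask whether that instance can be forgotten too, meaning that the state of the learner reveals only a bounded amount about it. For Mahalanobis metric learning with a convex Lipschitz margin loss, the answer is an exact smoothness threshold. Over Frobenius balls, polynomially many instances suffice if and only if the loss lies in the Gevrey class of order $3/2$. Over Schatten-$p$ balls with $1\le p\le2$, the critical order is $1+1/p$. We also characterize the losses with quasi-polynomial and with subexponential sample complexity. In dimension $d$, excess risk $\alpha$ is attainable from $d^2\alpha^{-2-o(1)}$ instances for the logistic loss, whereas the hinge loss over a Frobenius ball needs $\exp(\Omega(\alpha^{-1/2}))$ instances in high dimension. Our algorithm keeps one privatized bit of each instance, and our lower bounds allow unlimited memory and computation. The same thresholds therefore govern sequentially interactive local differential privacy and pan-privacy.

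## 1 Introduction

In pairwise learning, a model is evaluated on two instances at a time. A central example is metric learning, where an instance $z=(x,y)$ consists of a point in the unit ball of $\mathbb R^d$ and a label $y\in\{\pm1\}$. The model is a positive semidefinite matrix $W$, and its loss on a pair is
$$f(W;z,z')=\ell\big(yy'(1-h_W(x,x'))\big),\qquad h_W(x,x')=(x-x')^\top W(x-x'),\tag{1}$$
where $\ell$ is a convex margin loss. The goal is to minimize the population risk $F_\rho(W)=\mathbb E f(W;z,z')$, with $z,z'$ drawn independently from an unknown distribution $\rho$.

When instances arrive in a stream, pairs are formed with the help of a buffer. The generalization bounds of Wang et al. [16] and Kar et al. [11] require either the whole history or a buffer that grows with the sample size. Yang et al. [17] showed that a buffer holding only the previous instance already gives the optimal rate $O(1/\sqrt n)$ for every convex Lipschitz loss. They also obtained essentially optimal differentially private algorithms, in which a trusted curator holds the raw data.

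This leaves the step from one stored instance to none. Counting buffer slots is no longer meaningful here, since an instance can be hidden in the digits of the iterate. We instead limit what the entire state may reveal about the latest instance. Such a limit is forced whenever the memory of the learner is not trusted. In pointwise convex learning it costs only polynomial factors, whatever the loss [6]. We ask: *for which losses can metric learning do without the previous instance?* Our main contributions are as follows.

- We prove that polynomial sample complexity over Schatten-$p$ balls is equivalent to Gevrey regularity of order $1+1/p$. We give matching characterizations of the nearly quadratic, quasi-polynomial and subexponential regimes. In particular, infinite differentiability is not sufficient for polynomial sample complexity, and analyticity is not necessary.
- We propose a stochastic gradient method that replaces each instance by one privatized bit and achieves the positive side of each characterization.
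- We show that the guarantee of any learner bounds the Fourier transform of its loss. The argument applies to the unregularized problem (1) with an arbitrary given loss.

Section 2 presents examples and related work, and Section 3 describes the model and the algorithm. Section 4 states the sample complexity results and the two bounds behind them. Section 5 applies them to differential privacy, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Motivating Examples and Related Work

### 2.1 Motivating Examples

With one buffered instance, all of the following losses admit the same $O(1/\sqrt n)$ guarantee. Without it, they behave very differently.

**Logistic loss.** The function $\ell(t)=\log(1+e^{-t})$ is real analytic.

**Hinge loss.** The function $\ell(t)=(1-t)_+$ has a kink. Its Huberized version has a Lipschitz derivative but is not twice differentiable.

**Smoothed hinge losses.** For $a>0$, let $\ell''$ be the probability density on $(0,1)$ proportional to $\exp(-(t(1-t))^{-a})$, and let $\ell=0$ on $[1,\infty)$. This loss is infinitely differentiable and ignores pairs that satisfy the margin. The choice $a=1$ corresponds to the usual bump function.

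### 2.2 Related Work

Bell et al. [2] studied the estimation of pairwise statistics under local differential privacy. Ghazi et al. [9] characterized the error of *non-interactive* protocols, up to logarithms, by an approximate factorization norm of the kernel. They also showed that interaction can beat this error. Our algorithm follows their factorization approach. The new ingredient is an estimate for the kernels $e^{i\xi h_W}$ that exploits the Schatten constraint. Their lower bound covers neither interactive protocols nor risk minimization.

The closest interactive lower bound is due to Feldman and Ghazi [8]. They separated queries on single instances from queries on pairs, also under local privacy, using the problem of learning affine subspaces over a large finite field. We also hide an affine subspace, but must make it affect the minimizer of a prescribed convex Euclidean problem. Our indistinguishability step adapts the hybrid argument of Cheu and Ullman [3] for pan-privacy [1, 7].

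Approximation of the loss also appears in non-interactive private pointwise learning. Zheng et al. [18] used it for upper bounds, and Dagan and Feldman [4] proved exponential lower bounds. That hardness disappears with interaction [6], whereas ours does not. A related link between kernels and polynomial approximation appears in Razborov's work on communication complexity [14]. To our knowledge, no earlier work characterizes the losses for which metric learning is possible under these constraints.

## 3 Proposed Algorithm for Metric Learning

Fix $p\in[1,2]$ and put $s=1+1/p$. For $R\ge1$, the parameter space is
$$\mathcal W_R=\{W\succeq0:\ \operatorname{tr}(W^p)\le R^p\}.$$
Thus $p=2$ gives a Frobenius ball and $p=1$ a trace-norm ball. The argument of $\ell$ in (1) always lies in $I_R=[-4R,4R]$. We write $\ell'$ for the right derivative and make the following assumption throughout.

**Assumption 1.** The loss $\ell:\mathbb R\to\mathbb R$ is convex, nonincreasing and $1$-Lipschitz, and $\kappa:=-\ell'(0)>0$.

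**Learning setting.** A streaming learner receives $n\ge1$ i.i.d. instances. It draws its state $S_t$ from a distribution determined by $(t,S_{t-1},z_t)$, and outputs some $\widehat W\in\mathcal W_R$ based on $S_n$. There is no limit on the size of the state or on computation. The learner has *excess risk* $\alpha$ if $\mathbb EF_\rho(\widehat W)-\min_{\mathcal W_R}F_\rho\le\alpha$ for every $\rho$.

**Definition 1.** Let $b,\delta\ge0$. A learner has *leakage* $(b,\delta)$ if, for every $\rho$ and $t$, there is a probability measure $Q$ such that
$$\mathbb P(S_t\in O\mid z_t=z)\le e^bQ(O)+\delta\quad\text{for all instances }z\text{ and events }O,$$
where $z_1,\dots,z_{t-1}$ are drawn from $\rho$. Leakage $b$ means leakage $(b,0)$. We denote by $n_b(d,R,\alpha)$ the least sample size of a learner with leakage $b$ and excess risk $\alpha$.

**Remark 1.** The online algorithm of [17] needs only $O(R^2/\alpha^2)$ instances for this problem. Its leakage is infinite, because its state contains $z_t$.

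**Gradient estimator.** We first replace $\ell'$ by a band-limited function.

**Definition 2.** A real function $g(t)=\int_{-\Lambda}^{\Lambda}e^{i\xi t}q(\xi)\,d\xi$ with $\int|q|\le B$ is a *$\gamma$-slope of $\ell$ with bandwidth $\Lambda$ and mass $B$* if
$$\ell(u)\ge\ell(t)+g(t)(u-t)-\gamma\quad\text{for all }t,u\in I_R.$$

The corresponding approximate gradient is
$$\widehat\nabla f(W;z,z')=-yy'\,g\big(yy'(1-h_W(x,x'))\big)(x-x')(x-x')^\top.$$
The next lemma separates its dependence on the two instances.

**Lemma 1.** *Let $L=64\,dB\exp\big(18(R\Lambda)^{1/s}\big)$. For every $W\in\mathcal W_R$ there is a random triple $(H,A,A')$, consisting of a matrix with $\|H\|_F\le L$ and two functions with values in $[-1,1]$, such that*
$$\mathbb E[H\,A(z)A'(z')]=\widehat\nabla f(W;z,z')\quad\text{for all }z,z'.$$

> **Algorithm 1: One-Bit SGD for Metric Learning**
>
> 1. **Inputs:** a slope $g$, a privacy level $\epsilon\in(0,1]$, and a sample size $n=2T$.
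> 2. **Initialize:** $W_0=0$, $\tau=\tanh(\epsilon/2)$ and $\eta=R\tau^2/(L\sqrt T)$.
> 3. **For** $j=1,\dots,T$:
>    - Draw $(H,A,A')$ from Lemma 1 at $W_{j-1}$.
>    - Replace $z_{2j-1}$ by a random sign $\omega$ with mean $\tau A(z_{2j-1})$.
>    - Replace $z_{2j}$ by a random sign $\omega'$ with mean $\tau A'(z_{2j})$.
>    - Set $W_j=\Pi_{\mathcal W_R}(W_{j-1}-\eta\tau^{-2}\omega\omega'H)$, using the Frobenius projection.
> 4. **Output:** $\widehat W=\frac1T\sum_{j=1}^TW_{j-1}$.

Since $(1+\tau)/(1-\tau)=e^\epsilon$, each sign is an $\epsilon$-differentially private function of its instance. Hence Algorithm 1 has leakage $\epsilon$.

## 4 Generalization Analysis

We first state the characterization, and then the upper and lower bounds from which it follows.

### 4.1 Sample Complexity

For $\theta>1$, a smooth function $\varphi$ on $\mathbb R$ belongs to the *Gevrey class* $G^\theta$ if, on every compact interval,
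$$\sup|\varphi^{(j)}|=O\big(C^j(j!)^\theta\big)\quad\text{as }j\to\infty$$
for some $C>0$. It belongs to the smaller class $G^{(\theta)}$ if this holds for every $C>0$. We use the following standard facts [12, 15], where $\widehat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$.

- **(F1)** These classes are closed under products and differentiation, and $G^{\theta'}\subset G^{(\theta)}$ for $\theta'<\theta$. Given a compact interval and a neighborhood of it, $G^\theta$ contains a function that equals $1$ on the interval and is compactly supported in the neighborhood.
- **(F2)** A continuous, compactly supported $\varphi$ lies in $G^\theta$ if and only if $\widehat\varphi(\xi)=O(e^{-c|\xi|^{1/\theta}})$ for some $c>0$. It lies in $G^{(\theta)}$ if and only if this holds for every $c>0$.

**Theorem 1 (Characterization).** *Fix $b>0$ and let $s=1+1/p$. The bounds below are required to hold for all $d\ge1$ and $\alpha\in(0,1/2]$.*

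*(a) We have $\ell\in G^s$ if and only if for every $R$ there is $C$ with $n_b(d,R,\alpha)\le(d/\alpha)^C$. More generally, for $\sigma\ge1$, we have $\ell\in G^{s\sigma}$ if and only if for every $R$ there is $C$ with*
$$n_b(d,R,\alpha)\le\exp\big(C\log^\sigma(d/\alpha)\big).$$

*(b) We have $\ell\in G^{(s)}$ if and only if a single exponent $C_0$ satisfies $n_b(d,R,\alpha)=O((d/\alpha)^{C_0})$ for each fixed $R$. In that case $n_b(d,R,\alpha)\le d^2\alpha^{-2-o(1)}$ as $\alpha\to0$.*

*(c) We have $\ell\in C^\infty$ if and only if for all $R$ and $\theta>0$ there is $C$ with $n_b(d,R,\alpha)\le d^C\exp(C\alpha^{-\theta})$.*

**Remark 2.** The logistic loss falls under part (b). By part (c), the Huberized hinge loss does not even have subexponential sample complexity. The smoothed hinge loss with parameter $a$ is a standard example of a function in $G^{1+1/a}$ and in no Gevrey class of lower order. It therefore has polynomial sample complexity exactly when $a\ge p$. The usual bump function thus suffices for the trace norm but not for the Frobenius norm, where the least possible $\sigma$ in part (a) is $4/3$.

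For nonsmooth losses we obtain explicit exponents.

**Theorem 2 (Nonsmooth Problems).** *Fix $b>0$ and $R\ge18$. There are $c,C>0$ such that the following hold for all sufficiently small $\alpha$. Every loss satisfies $n_b(d,R,\alpha)\le d^2\exp(C\alpha^{-1/s})$. For the hinge loss and $d\ge1/\alpha$,*
$$n_b(d,R,\alpha)\ge\exp\big(c\,\alpha^{-2/(2s+1)}\big).$$

For the Frobenius norm, the lower and upper exponents are $1/2$ and $2/3$. We do not close this gap.

### 4.2 Excess Generalization Error of Algorithm 1

**Theorem 3.** *Let $g$ be a $\gamma$-slope with bandwidth $\Lambda$ and mass $B$. Then Algorithm 1 satisfies*
$$\mathbb EF_\rho(\widehat W)-\min_{\mathcal W_R}F_\rho\le\gamma+O\bigg(\frac{dRB\exp\big(18(R\Lambda)^{1/s}\big)}{\epsilon^2\sqrt n}\bigg).$$

**Remark 3.** The exponent comes from balancing two costs. Rounding $Wx$ to precision $\zeta$ costs a factor $\exp(O((R/\zeta)^p))$. Handling the remainder by a power series costs $\exp(O(\Lambda\zeta))$. At the best $\zeta$, both exponents are of order $(R\Lambda)^{p/(p+1)}=(R\Lambda)^{1/s}$.

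### 4.3 Lower Bound for All Learners

Theorem 3 pays $\exp(O((R\Lambda)^{1/s}))$ instances to use the frequencies of $\ell$ up to $\Lambda$. The next theorem shows that this price is necessary for any frequency at which the loss is not negligible. For $y\in\{\pm1\}$, let $\ell_y(t)=\ell(y(1-t))$.

**Theorem 4.** *Let $\chi\in G^{5/4}$ be supported in a compact interval $J\subset(0,\infty)$, and let $R\ge\max\{18,\,2+2\max J\}$. There is a constant $C$, depending only on $\ell,\chi,R$, with the following property. Let $k\ge C$ be an integer. If a learner in dimension $d\ge4k+1$ has sample size $n$, leakage $(b,\delta)$ and excess risk $\alpha$, then for $y=\pm1$,*
$$\sup_{|\xi|\ge5(4k)^s/R}\big|\widehat{\chi\ell_y}(\xi)\big|^2\le C\Big(\alpha+n\big(e^{b/2}2^{-k/2}+\delta\big)\Big).$$

**Remark 4.** The proof places two clusters so that the squared distances between them lie on a lattice. A hidden bit selects either the even or the odd lattice points, and the learner cannot recover this bit. That alone only makes the risk hard to *estimate*, since the two risks could share a minimizer. To obtain hardness of *learning*, we add instances that move the minimizer to a prescribed matrix. We then compare near-minimizers along a path of distributions, in the spirit of the envelope theorem [13]. No differentiability or curvature of the loss is needed.

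## 5 Application: Differentially Private Metric Learning

In sequentially interactive *local* differential privacy, each instance is accessed once, through an $\epsilon$-differentially private channel that may depend on earlier messages. In *pan-privacy* with one intrusion, the learner sees raw instances, but its state at any single time, together with its output, must be $\epsilon$-differentially private [1, 7].

**Theorem 5.** *For fixed $\epsilon>0$, Theorems 1 and 2 hold with $n_b$ replaced by the sample complexity in either of these models. The lower bounds also hold under $(\epsilon,\delta)$-differential privacy with $\delta\le\alpha/n$.*

*Proof.* Algorithm 1 is admissible in both models. Conversely, an $(\epsilon,\delta)$-private learner in either model has leakage $(\epsilon,\delta)$: take for $Q$ the law of $S_t$ when $z_t$ is some fixed instance. In Theorem 4 and in the proof of Theorem 2, the parameter $\delta$ enters only through $\alpha+n\delta\le2\alpha$. ∎

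**Remark 5.** Every convex Lipschitz loss has polynomial sample complexity in pairwise learning with a trusted curator [17], and also in pointwise learning with local privacy [6]. The threshold appears only when the loss is pairwise and the memory is untrusted.

## 6 Conclusion

One buffered instance makes every convex Lipschitz pairwise loss easy to learn. For metric learning over Schatten-$p$ balls, we showed that this instance can be given up at polynomial cost exactly when the loss is Gevrey of order $1+1/p$. The exact exponent for the hinge loss and the optimal dependence on $d$ and $\epsilon$ remain open. Our lower bounds do not address learners that may revisit an instance or output a predictor outside $\mathcal W_R$.

## A Proofs of the Upper Bound (Lemma 1 and Theorem 3)

We say that a complex kernel $K$ has *cost* at most $c$ if $K(z,z')=c\,\mathbb E[A(z)A'(z')]$ for random complex functions $A,A'$ of modulus at most $1$. Cost is submultiplicative under pointwise products, by taking independent copies. It is subadditive under sums and integrals, by sampling a term with probability proportional to its cost.

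**Proof of Lemma 1.** We first treat inner products, following Grothendieck [10]. Let $\phi(z)$ and $\psi(z')$ lie in the unit ball. Adding one extra coordinate for each of them, we may assume that they are unit vectors without changing their inner product. For a uniformly random unit vector $\theta$,
$$K_0(z,z'):=\mathbb E\big[\operatorname{sign}\langle\theta,\phi(z)\rangle\operatorname{sign}\langle\theta,\psi(z')\rangle\big]=\tfrac2\pi\arcsin\langle\phi(z),\psi(z')\rangle.$$
Expanding $\langle\phi,\psi\rangle=\sin(\pi K_0/2)$ in a power series shows that it has cost at most $\sinh(\pi/2)<3$. Consequently,
$$e^{i\xi\langle\phi(z),\psi(z')\rangle}\ \text{ has cost at most }e^{3|\xi|}.\tag{A.1}$$

Next, we cover the ellipsoid $\{Wx:\|x\|\le1\}$ by balls of radius $\zeta$. Let $\sigma_j$ be the eigenvalues of $W$. The axes with $\sigma_j\le\zeta/2$ contribute a vector of norm at most $\zeta/2$. The remaining axes span an ellipsoid $E$ that contains the ball of radius $\zeta/2$ in their span. Take a maximal $\zeta/2$-separated subset of $E$. The balls of radius $\zeta/4$ around its points are disjoint and lie in $\frac32E$. Comparing volumes, we obtain a $\zeta$-net $\mathcal N$ of the whole ellipsoid with
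$$\log|\mathcal N|\le\sum_{\sigma_j>\zeta/2}\log\frac{6\sigma_j}{\zeta}\le3\sum_j\Big(\frac{2\sigma_j}\zeta\Big)^p\le12\Big(\frac R\zeta\Big)^p.$$

Write $Wx=c(x)+e(x)$ with $c(x)\in\mathcal N$ and $\|e(x)\|\le\zeta$. Then
$$e^{i\xi h_W(x,x')}=e^{i\xi x^\top Wx}\,e^{i\xi x'^\top Wx'}\Big(\sum_{c\in\mathcal N}\mathbb I_{[c(x)=c]}\,e^{-2i\xi\langle c,x'\rangle}\Big)e^{-2i\xi\langle e(x),x'\rangle}.$$
By (A.1), for $|\xi|\le\Lambda$ this kernel has cost at most $\exp(12(R/\zeta)^p+6\Lambda\zeta)$. The choice $\zeta=R(R\Lambda)^{-1/(p+1)}$ makes this bound equal to $c_\Lambda:=\exp(18(R\Lambda)^{1/s})$. Integrating against $q$ and summing over the four pairs of labels, we find that $-yy'g(yy'(1-h_W))$ has cost at most $4Bc_\Lambda$.

Finally, let $\theta,\theta'$ be independent and uniform on the unit sphere of $\mathbb R^d$. Put $a_\theta(x)=\|x\|\operatorname{sign}\langle\theta,x\rangle$ and $c_d=1/\mathbb E|\theta_1|$. Then $c_d^2\le\pi d/2\le2d$ and $x=c_d\,\mathbb E[\theta a_\theta(x)]$, so
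$$(x-x')(x-x')^\top=c_d^2\,\mathbb E\big[\theta\theta'^\top(a_\theta(x)-a_\theta(x'))(a_{\theta'}(x)-a_{\theta'}(x'))\big].$$
For fixed $\theta,\theta'$, the scalar factor has cost at most $4$. Hence $\widehat\nabla f$ is an average of the matrices $c_d^2\theta\theta'^\top$ times real kernels of cost at most $16Bc_\Lambda$. Since $\operatorname{Re}(AA')=\operatorname{Re}A\operatorname{Re}A'-\operatorname{Im}A\operatorname{Im}A'$, we can make the functions real at the price of a factor $2$. This gives $\|H\|_F\le64\,dBc_\Lambda$. ∎

**Proof of Theorem 3.** Let $W^*$ minimize $F_\rho$, and let $G_j=\tau^{-2}\omega\omega'H$ be the direction used at step $j$. We have $\|G_j\|_F\le L/\tau^2$. By Lemma 1, its conditional mean given the past is $\mathbb E_{z,z'}\widehat\nabla f(W_{j-1};z,z')$. Definition 2 therefore gives
$$\mathbb EF_\rho(W_{j-1})-F_\rho(W^*)\le\gamma+\mathbb E\langle G_j,W_{j-1}-W^*\rangle.$$
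Since the projection is nonexpansive and $\|W^*\|_F\le R$, telescoping $\|W_j-W^*\|_F^2$ yields
$$\sum_{j=1}^T\langle G_j,W_{j-1}-W^*\rangle\le\frac{R^2}{2\eta}+\frac{\eta TL^2}{2\tau^4}=\frac{RL\sqrt T}{\tau^2}.$$
The result follows from the convexity of $F_\rho$ and $\tau\ge\epsilon/3$. ∎

## B Proof of the Lower Bound (Theorem 4)

Fix $R\ge18$, an integer $k\ge2$, and a learner in dimension $d\ge4k+1$ with sample size $n$, leakage $(b,\delta)$ and excess risk $\alpha$. Put
$$r=2k,\qquad\mathcal E=\alpha+n(e^{b/2}2^{-k/2}+\delta),\qquad K=8R/\kappa,\qquad m=1/(300K^2).$$
We may assume $d=2r+1$. Indeed, we can pad instances with zeros and keep a principal submatrix of the output, which does not increase its Schatten norm. We denote the first coordinate vector by $e_0$.

We also replace $f(W;z,z')$ by $f(W;z,z')-f(0;z,z')$, which changes no excess risk. Since $0\le h_W\le4R$, we have $|f|\le4R$, and every excess risk lies in $[0,4R]$.

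### B.1 Two clusters with a hidden parity

Let $\mathcal T=\{q\in\mathbb F_2^k:q_1=1\}$, $U=\mathcal T\times\mathbb F_2^k$ and $V=\mathbb F_2^k\times\mathcal T$. Let $\bar\nu_A$ and $\bar\nu_B$ be the uniform distributions on $U$ and $V$. For $(u,v)\in U\times V$, let $N$ be the number of indices $j\le r$ with $u_j=v_j=1$.

Expectations involving $N$ are always taken under $\bar\nu_A\otimes\bar\nu_B$. Under this law, $N$ is a sum of $r$ independent Bernoulli variables, two with mean $1/2$ and the rest with mean $1/4$. In particular, $\mathbb E(-1)^N=0$.

Given a matrix $M\in\mathbb F_2^{k\times k}$ and a bit $\iota$, let $\nu_A$ and $\nu_B$ be the laws of
$$u=(q,Mq)\qquad\text{and}\qquad v=(M^\top q'+\iota e_1,\ q'),$$
where $q,q'$ are uniform on $\mathcal T$ and $e_1$ is the first basis vector of $\mathbb F_2^k$. The matrix $M$ is uniformly random.

**Lemma B.1.** *For each $\iota$, the following hold.*

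*(a) The measure $\mathbb E_M[\nu_A\otimes\nu_B]$ has density $1+(-1)^{\iota+N}$ with respect to $\bar\nu_A\otimes\bar\nu_B$. Moreover, $\mathbb E_M\nu_A=\bar\nu_A$ and $\mathbb E_M\nu_B=\bar\nu_B$.*

*(b) Every real function $\varphi$ satisfies $\operatorname{Var}_M\big(\int\varphi\,d\nu_A\big)\le2^{1-k}\int\varphi^2d\bar\nu_A$, and likewise for $\nu_B$.*

*(c) The law of the random measure $\nu_B$ does not depend on $\iota$.*

*Proof.* Fix $q,q'\in\mathcal T$. Each of $Mq$ and $M^\top q'$ is uniform, which gives the marginals. A linear form $c^\top Mq+c'^\top M^\top q'$ vanishes for all $M$ exactly when $cq^\top=q'c'^\top$, that is, when $(c,c')$ is $(0,0)$ or $(q',q)$. Thus $(Mq,M^\top q')$ is uniform on the hyperplane orthogonal to $(q',q)$. It follows that $(u,v)$ is uniform on the half of $U\times V$ where $N\equiv\iota\pmod2$. This proves (a).

Distinct elements of $\mathcal T$ are linearly independent. Hence the vectors $Mq$, $q\in\mathcal T$, are pairwise independent, and so are the vectors $M^\top q'$. Since $|\mathcal T|=2^{k-1}$, this proves (b). For (c), substitute $M+e_1e_1^\top$ for $M$. ∎

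We now embed $U$ and $V$ in the unit ball, using the planar vectors familiar from the CHSH game:
$$a_0=(1,0),\quad a_1=(0,1),\quad a_0'=(1,1)/\sqrt2,\quad a_1'=(1,-1)/\sqrt2.$$
They satisfy $\|a_i-a'_j\|^2=2-\sqrt2+2\sqrt2\,ij$. Put $w=\frac R2(2r)^{-1/p}$ and define
$$W^\circ=\operatorname{diag}(R/2,\,wI_{2r}),\qquad W^\flat=\operatorname{diag}(R/2,\,0).$$
Both matrices lie in $\mathcal W_R$. Call a pair $(t,\lambda)$ *admissible* if
$$0<\lambda\le\tfrac R{\sqrt2}(2r)^{-s}\qquad\text{and}\qquad r\lambda\le t\le R/2.$$
For such a pair, define $\zeta,\beta\ge0$ by $\lambda=2\sqrt2\,w\zeta^2$ and $t=2R\beta^2+\frac{\sqrt2-1}2r\lambda$. Then $r\zeta^2\le1/4$ and $\beta^2\le1/4$. Fix $y\in\{\pm1\}$ and define the instances
$$z_A(u)=\big((-\beta,\zeta a_{u_1},\dots,\zeta a_{u_r}),\,+1\big),\qquad z_B(v)=\big((\beta,\zeta a'_{v_1},\dots,\zeta a'_{v_r}),\,y\big).$$
Their features lie in the unit ball, and the squared $W^\circ$-distance between them is
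$$h_{W^\circ}=t+\lambda N.\tag{B.1}$$
We identify measures on $U$ and $V$ with their images under $z_A$ and $z_B$.

Let $\delta_o$ be the unit mass at the instance $o=(0,+1)$. Let $\nu$ be a nonnegative measure on instances with total mass $|\nu|\le1/2$, not depending on $(M,\iota)$. Define
$$\mu_{M,\iota}=\delta_o+m(\nu_A+\nu_B)+\nu.$$
Its mass $Z=1+2m+|\nu|$ lies in $[1,2]$. The hard distributions are $\rho_{M,\iota}=\mu_{M,\iota}/Z$.

Expand $\iint f\,d\mu_{M,\iota}d\mu_{M,\iota}$. By Lemma B.1, only the cross term between the two clusters has a mean that depends on $\iota$. Therefore
$$Z^2\,\mathbb E_MF_{\rho_{M,\iota}}(W)=\Phi_\nu(W)+(-1)^\iota\Delta(W),\tag{B.2}$$
where the convex function $\Phi_\nu$ is the average of the left side over $\iota$, and
$$\Delta(W)=2m^2\,\mathbb E\big[(-1)^Nf(W;z_A(u),z_B(v))\big].$$
The function $\Delta$ does not depend on $\nu$. From (B.1) and $\mathbb E(-1)^N=0$ we get
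$$\Delta(W^\flat)=0,\qquad\Delta(W^\circ)=2m^2\,\mathbb E\big[(-1)^N\ell_y(t+\lambda N)\big].\tag{B.3}$$

### B.2 The learner cannot see the parity

**Lemma B.2.** *If $W^*$ minimizes $\Phi_\nu$ over $\mathcal W_R$, then every $W\in\mathcal W_R$ satisfies*
$$|\Delta(W)-\Delta(W^*)|\le\Phi_\nu(W)-\Phi_\nu(W^*)+32R\mathcal E.$$

*Proof.* The distribution $\bar\rho=\mathbb E_M\rho_{M,\iota}$ does not depend on $\iota$. Fix $\iota$. Let $\mathcal L_j$ be the law of the output when the first $j$ instances come from $\bar\rho$ and the others from $\rho_{M,\iota}$. Let $P_z$ be the law of $S_j$ when $z_j=z$ and the earlier instances come from $\bar\rho$. By data processing,
$$\operatorname{TV}(\mathcal L_{j-1},\mathcal L_j)\le\tfrac12\Big\|\int P_z\,d(\rho_{M,\iota}-\bar\rho)(z)\Big\|_1.$$

Take $Q$ from Definition 1. The minimum of the measures $P_z$ and $e^bQ$ has a density $\varphi_z\le e^b$ with respect to $Q$, so $\int\varphi_z^2\,dQ\le e^b$. The remainder of $P_z$ has mass at most $\delta$, and contributes at most $\delta$ to the right side. For each fixed state, we apply Lemma B.1(b) to the function $z\mapsto\varphi_z$ on each cluster. Integrating over $Q$ with the Cauchy–Schwarz inequality gives
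$$\mathbb E_M\operatorname{TV}(\mathcal L_{j-1},\mathcal L_j)\le m\,2^{(1-k)/2}e^{b/2}+\delta\le2^{-k/2}e^{b/2}+\delta.$$

The law $\mathcal L_n$ depends on neither $M$ nor $\iota$. Summing over $j$, an output drawn from $\mathcal L_n$ has expected excess risk at most $4R\mathcal E$ on $\rho_{M,\iota}$, on average over $M$. Multiply by $Z^2\le4$, and use (B.2) together with $\mathbb E_M\min\le\min\mathbb E_M$. For both signs we obtain
$$\mathbb E_{W\sim\mathcal L_n}(\Phi_\nu\pm\Delta)(W)\le\min(\Phi_\nu\pm\Delta)+16R\mathcal E.$$
Adding the two inequalities and using the minimality of $W^*$ gives
$$(\Phi_\nu+\Delta)(W^*)+(\Phi_\nu-\Delta)(W^*)\le\min(\Phi_\nu+\Delta)+\min(\Phi_\nu-\Delta)+32R\mathcal E.$$
Hence $W^*$ is $32R\mathcal E$-optimal for both $\Phi_\nu+\Delta$ and $\Phi_\nu-\Delta$. Comparing it with $W$ proves the claim. ∎

### B.3 Prescribing the minimizer

Fix $W\in\{W^\circ,W^\flat\}$. We use the subgradient
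$$\nabla f(W;z,z')=-yy'\,\ell'\big(yy'(1-h_W(x,x'))\big)(x-x')(x-x')^\top,$$
where $y,y'$ are the labels of $z,z'$. For measures $\pi,\pi'$, put $\Gamma(\pi,\pi')=\iint\nabla f\,d\pi\,d\pi'$. This form is symmetric and bilinear, and its trace norm satisfies $\|\Gamma(\pi,\pi')\|_{\rm tr}\le4|\pi||\pi'|$.

Call a set of instances *steering* if every symmetric matrix $G$ equals $\Gamma(\delta_o,\pi)$ for some nonnegative measure $\pi$ on this set with $|\pi|\le K\|G\|_{\rm tr}$. By the spectral theorem, it suffices to check this for $G=\pm ee^\top$ with $\|e\|=1$.

**Lemma B.3.** *The set of all instances is steering. Every steering set carries a nonnegative measure $\nu$ with $|\nu|\le1/2$ such that $W$ minimizes $\Phi_\nu$.*

*Proof.* Recall that $\ell'\le-\kappa$ on $(-\infty,0]$. The point $x=\sqrt{2/R}\,e$ satisfies $x^\top Wx\le1$. With label $-1$ and a suitable mass of at most $R/(2\kappa)$, it therefore produces $-ee^\top$.

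The points $x_\pm=(2e_0\pm e)/3$ lie in the unit ball and satisfy $x_\pm^\top Wx_\pm\ge R/18\ge1$. With label $+1$ and mass at most $1/\kappa$, each produces $x_\pm x_\pm^\top$. Since
$$ee^\top=\tfrac92(x_+x_+^\top+x_-x_-^\top)-4e_0e_0^\top,$$
we can produce $ee^\top$ with mass at most $(9+2R)/\kappa\le K$. This proves the first claim.

For the second claim, let $G(\nu)=\mathbb E_{M,\iota}\Gamma(\mu_{M,\iota},\mu_{M,\iota})$ with $\iota$ uniform. This is a subgradient of $\Phi_\nu$ at $W$. Since $\Gamma(\delta_o,\delta_o)=0$, we have $\|G(0)\|_{\rm tr}\le4((1+2m)^2-1)\le32m$.

Starting from $\nu_0=0$, set $\nu_{j+1}=\nu_j+\pi_j$, where $\pi_j$ is carried by the steering set and satisfies
$$2\Gamma(\delta_o,\pi_j)=-G(\nu_j),\qquad|\pi_j|\le\tfrac K2\|G(\nu_j)\|_{\rm tr}.$$
By bilinearity, $G(\nu_{j+1})=2\Gamma(m\bar\nu_A+m\bar\nu_B+\nu_j,\pi_j)+\Gamma(\pi_j,\pi_j)$. Hence
$$\|G(\nu_{j+1})\|_{\rm tr}\le4K(2m+|\nu_{j+1}|)\,\|G(\nu_j)\|_{\rm tr}.$$
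We have $4K(2m+32Km)\le136K^2m<1/2$. Induction now gives $\|G(\nu_j)\|_{\rm tr}\le32m\,2^{-j}$ and $|\nu_{j+1}|\le32Km\le1/2$. Thus $\nu_j$ converges in total variation to a measure $\nu$ with $G(\nu)=0$, and $W$ minimizes $\Phi_\nu$. ∎

### B.4 From learning to estimation

**Lemma B.4.** *For every admissible $(t,\lambda)$ and $y=\pm1$,*
$$\big|\mathbb E[(-1)^N\ell_y(t+\lambda N)]\big|\le48Rm^{-2}\sqrt{\mathcal E}.$$

*Proof.* By (B.3), it suffices to show that $|\Delta(W^\circ)-\Delta(W^\flat)|\le96R\sqrt{\mathcal E}$. This is immediate if $\mathcal E>1/16$, because $|\Delta|\le8Rm^2$. We therefore assume $\mathcal E\le1/16$.

Let $\nu^\flat$ and $\nu^\circ$ be the measures that Lemma B.3 provides for $W^\flat$ and $W^\circ$. For $\theta\in[0,1]$, put $\Psi_\theta=\Phi_{(1-\theta)\nu^\flat+\theta\nu^\circ}$. This is quadratic in $\theta$. The total mass is at most $2$, the signed measure $\nu^\circ-\nu^\flat$ has total variation norm at most $1$, and $|f|\le4R$. Hence
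$$|\partial_\theta\Psi_\theta|\le16R,\qquad|\partial_\theta^2\Psi_\theta|\le8R.$$

Let $T\ge1$ be an integer. For $0\le j\le T$, let $W_j$ minimize $\Psi_{j/T}$, with $W_0=W^\flat$ and $W_T=W^\circ$. Put $D_j=\Psi_{(j+1)/T}-\Psi_{j/T}$. Applying Lemma B.2 once at $W_j$ and once at $W_{j+1}$ gives
$$2|\Delta(W_{j+1})-\Delta(W_j)|\le D_j(W_j)-D_j(W_{j+1})+64R\mathcal E.$$
Summation by parts shows that
$$\sum_{j=0}^{T-1}\big(D_j(W_j)-D_j(W_{j+1})\big)=D_0(W_0)-D_{T-1}(W_T)+\sum_{j=1}^{T-1}(D_j-D_{j-1})(W_j)\le\frac{40R}T.$$
Therefore $|\Delta(W^\circ)-\Delta(W^\flat)|\le20R/T+32RT\mathcal E$. Take $T=\lceil1/(4\sqrt{\mathcal E})\rceil$, which is at most $1/(2\sqrt{\mathcal E})$. The bound is then at most $96R\sqrt{\mathcal E}$. ∎

### B.5 Recovering the Fourier transform

It remains to undo the averaging over $N$. We truncate an inverse power series, a device also used in the construction of Daubechies filters [5].

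**Proof of Theorem 4.** We may take $\chi$ real and, by conjugation, assume $\xi\ge5(4k)^s/R$. Put $\lambda=\pi/\xi$. Then $\lambda\le\frac R{\sqrt2}(2r)^{-s}=O(r^{-3/2})$.

Choose $C_1$ such that $\|\chi^{(j)}\|_1\le C_1^{j+1}(j!)^{5/4}$ for all $j$. For all sufficiently large $k$, uniformly in $\xi$, we have
$$32C_1r^{5/4}\lambda\le1,\qquad r\lambda\le\min\{1,\min J\}.$$
In particular, $(t,\lambda)$ is admissible for every $t\in J+[0,r\lambda]$.

Let $D\varphi(t)=\varphi(t)-\varphi(t-\lambda)$. This operator has norm at most $2$ on $L^1$, and $\|D^j\chi\|_1\le\lambda^j\|\chi^{(j)}\|_1$. Define
$$P(X)=\mathbb E(1-X)^N=(1-X/4)^{r-2}(1-X/2)^2,$$
so that $P(D)\varphi(t)=\mathbb E\varphi(t-\lambda N)$. Write $1/P(X)=\sum_jc_jX^j$. Comparison with $(1-X)^{-r}$ gives $0\le c_j\le\binom{r+j-1}j$, which is at most $(2r)^j/j!$ for $j<r$.

The function $\psi=\sum_{j<r}c_jD^j\chi$ is supported in $J+[0,r\lambda]$. Since $(j!)^{1/4}\le r^{j/4}$ for $j<r$,
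$$\|\psi\|_1\le C_1\sum_{j<r}(2C_1r^{5/4}\lambda)^j\le2C_1.$$
Moreover, $P(X)\sum_{j<r}c_jX^j=1+X^r\widetilde P(X)$ for a polynomial $\widetilde P$ of degree less than $r$. The absolute values of the coefficients of $P$ sum to at most $2^r$, and $\sum_{j<r}c_j\le4^r$. Hence $\widetilde P(D)$ has norm at most $16^r$ on $L^1$, and
$$\|P(D)\psi-\chi\|_1\le16^r\|D^r\chi\|_1\le C_1(16C_1r^{5/4}\lambda)^r\le C_12^{-r}.\tag{B.4}$$

Since $(-1)^N=e^{-i\xi\lambda N}$, a change of variables gives
$$\int\psi(t)e^{-i\xi t}\,\mathbb E\big[(-1)^N\ell_y(t+\lambda N)\big]\,dt=\int\big(P(D)\psi\big)(t)\,\ell_y(t)e^{-i\xi t}\,dt.$$
The left side is $O(\sqrt{\mathcal E})$ by Lemma B.4. The function $P(D)\psi-\chi$ is supported in $J+[0,2]$, where $\ell_y$ is bounded. By (B.4), the right side is therefore $\widehat{\chi\ell_y}(\xi)+O(2^{-r})$. Since $2^{-r}\le\sqrt{\mathcal E}$, we conclude that $|\widehat{\chi\ell_y}(\xi)|^2=O(\mathcal E)$. ∎

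## C Proofs of the Sample Complexity Results (Theorems 1 and 2)

Apply Theorem 3 with $\epsilon=\min\{b,1\}$. For fixed $R$ and $b$, an $\alpha/2$-slope with bandwidth $\Lambda$ and mass $B\ge1$ gives
$$n_b(d,R,\alpha)=O\Big(d^2B^2\alpha^{-2}\exp\big(36(R\Lambda)^{1/s}\big)\Big).\tag{C.1}$$

**Proof of Theorem 1.** We first prove sufficiency. Let $\chi\in G^{5/4}$ be real, compactly supported and equal to $1$ on $I_R$. Since $s>5/4$, fact (F1) shows that $\varphi=\chi\ell'$ lies in the same class as $\ell$ in each of the three parts. The function
$$g(t)=\frac1{2\pi}\int_{-\Lambda}^\Lambda\widehat\varphi(\xi)e^{i\xi t}\,d\xi$$
has mass $O(1)$. By Fourier inversion and the convexity of $\ell$, it is a $\gamma$-slope with $\gamma=8R\int_{|\xi|>\Lambda}|\widehat\varphi|$. By (F2), or by the rapid decay of $\widehat\varphi$ in part (c), we achieve $\gamma\le\alpha/2$ with:

- $\Lambda=O(\log^{s\sigma}(1/\alpha))$ in part (a);
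- $\Lambda=o(\log^s(1/\alpha))$ in part (b);
- $\Lambda=O(\alpha^{-\theta})$, for any $\theta>0$, in part (c).

Substituting these values into (C.1) proves all the upper bounds.

We now prove necessity. Fix $y$, a cutoff $\chi$ and a radius $R$ as in Theorem 4. For large $|\xi|$, take
$$k=\big\lfloor\tfrac14(R|\xi|/5)^{1/s}\big\rfloor,\qquad d=4k+1.$$
Whenever $n_b(d,R,\alpha)\le2^{k/4}$, Theorem 4 gives
$$|\widehat{\chi\ell_y}(\xi)|^2=O(\alpha+2^{-k/4}).\tag{C.2}$$

In part (a), take $\alpha=\exp(-(ck)^{1/\sigma})$ with $c=(\log2)/(2^{\sigma+2}C)$. For large $k$ we have $\log(d/\alpha)\le2(ck)^{1/\sigma}$, and hence $n_b\le2^{k/4}$. By (C.2), $\widehat{\chi\ell_y}(\xi)=O(\exp(-c'|\xi|^{1/(s\sigma)}))$ for some $c'>0$. Thus $\chi\ell_y\in G^{s\sigma}$ by (F2).

In part (b), the same argument applies for large $k$ with $\sigma=1$ and $C=C_0+1$. It gives $\widehat{\chi\ell_y}(\xi)=O(\exp(-c'(R|\xi|)^{1/s}))$, with $c'$ independent of $R$. Since $R$ can be arbitrarily large, $\chi\ell_y\in G^{(s)}$.

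In part (c), take $\alpha=(ck)^{-1/\theta}$ with $c=(\log2)/(8C)$. Again $n_b\le2^{k/4}$ for large $k$, so $\widehat{\chi\ell_y}(\xi)=O(|\xi|^{-1/(2s\theta)})$. Since $\theta$ is arbitrary, $\chi\ell_y\in C^\infty$.

By (F1), we may take $\chi=1$ on any compact subinterval of $(0,\infty)$. The case $y=1$ then gives the claimed regularity of $\ell$ on $(-\infty,1)$, and the case $y=-1$ gives it on $(-1,\infty)$. These two intervals cover $\mathbb R$. ∎

**Proof of Theorem 2.** For the upper bound, let $\mathcal J$ be the Jackson kernel, the probability density proportional to $(\sin(t/4)/t)^4$. Its Fourier transform is supported in $[-1,1]$. For $\Lambda\ge1$, put $\mathcal J_\Lambda(t)=\Lambda\mathcal J(\Lambda t)$.

The function $\ell*\mathcal J_\Lambda$ is convex and uniformly within $O(1/\Lambda)$ of $\ell$. Its derivative $\ell'*\mathcal J_\Lambda$ therefore satisfies the inequality of Definition 2 with $\gamma=O(1/\Lambda)$. On $I_R$, this derivative differs by $O((R\Lambda)^{-3})$ from
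$$g=\big(\ell'\,\mathbb I_{[-8R,8R]}\big)*\mathcal J_\Lambda.$$
Thus $g$ is an $O(1/\Lambda)$-slope with bandwidth $\Lambda$ and mass $O(R\Lambda)$. Taking $\Lambda\asymp1/\alpha$ in (C.1) proves the upper bound.

For the lower bound, let $\ell$ be the hinge loss. We use the construction of Appendix B with $y=-1$ and $\lambda=(2r)^{-s}$, so that $r\lambda\le1/4$.

Since $\operatorname{Var}N\le r/4$, Chebyshev's inequality shows that some value of $N$ has probability at least $1/(4\sqrt r)$. The numbers $A_j=\mathbb E[(-1)^N\mathbb I_{[N\le j]}]$ satisfy $A_{-1}=0$ and $|A_j-A_{j-1}|=\mathbb P(N=j)$. Hence $|A_j|\ge1/(8\sqrt r)$ for some $0\le j\le r$. We take
$$t=2-(j+\tfrac12)\lambda\in[3/2,2],$$
which makes $(t,\lambda)$ admissible.

The instances $(e/\sqrt{8R},\pm1)$ with $\|e\|=1$ form a steering set at $W^\circ$. Indeed, pairing them with $o$ gives the gradients $\pm ee^\top/(8R)$, and here $K=8R$. By Lemma B.3 and its proof, they carry a measure $\nu$ with $G(\nu)=0$, so $W^\circ$ minimizes $\Phi_\nu$. Put
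$$W'=W^\circ-\frac\lambda{8\beta^2}e_0e_0^\top.$$
Since $2R\beta^2\ge1$, we have $0\preceq W'\preceq W^\circ$, and therefore $W'\in\mathcal W_R$.

We claim that every pair loss in $\Phi_\nu$ is affine on the segment from $W^\circ$ to $W'$, with slope given by $\nabla f(W^\circ;\cdot,\cdot)$. There are three cases.

- A pair with equal labels has loss $h_W$, which is linear in $W$. Its chosen subgradient is the true gradient because $W^\circ\succ0$.
- A pair with one point in each cluster has loss $(2-h_W)_+$, up to a constant. By (B.1) and the choice of $t$, it starts at distance at least $\lambda/2$ from the kink. Along the segment, $h_W$ decreases by exactly $\lambda/2$.
- Every other pair with different labels contains $o$ or a steering instance. In the norm induced by $W^\circ$, these have length at most $1/4$. A cluster point has squared length at most $t/4+r\lambda/(2\sqrt2)<(4/5)^2$. Hence $h_W\le(1/4+4/5)^2<2$ on the whole segment.

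Since $G(\nu)=0$, it follows that $\Phi_\nu(W')=\Phi_\nu(W^\circ)$. On the other hand, $\Delta(W')-\Delta(W^\circ)=m^2\lambda A_j$. Lemma B.2 now gives $m^2\lambda/(8\sqrt r)\le32R\mathcal E$. Thus there is $c_1>0$, depending only on $R$, such that for every $k\ge2$ with $4k+1\le d$,
$$\alpha+n\big(e^{b/2}2^{-k/2}+\delta\big)\ge c_1k^{-s-1/2}.$$
Take $\delta=0$ and $k=\lfloor(c_1/(2\alpha))^{2/(2s+1)}\rfloor$. For small $\alpha$, this satisfies $k\ge2$ and $4k+1\le1/\alpha\le d$. We obtain $n\ge\alpha\,e^{-b/2}2^{k/2}$, which is at least $\exp(c\,\alpha^{-2/(2s+1)})$ for small $\alpha$. ∎
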